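# Mistake Bounds for Structural Online Learning with Unknown Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online learning of large-margin ensembles drawn from $p$ families of $[-1,1]$-valued hypotheses, each closed under negation. Existing guarantees depend on the mixture weights through a weighted average of the complexities of the families. We ask whether this average can be replaced by the optimal mistake bound $m$ of a learner who is told the weights, and we show that it cannot. Let the target have margin $\gamma$, and let $m$ be measured at margin $\gamma/C$ for a constant $C$. For $1\le C<2$, there are families on which a learner who is not told the weights must make $e^{\Omega(m)}$ mistakes. For every $C>2$, there are families on which it must make $\Omega(m^2)$ mistakes. For $C>2$ we also give an algorithm, not computationally efficient, that matches this bound for all families, up to a factor polylogarithmic in $p$, $m$ and $1/\gamma$. More precisely, the worst-case bound is the product of $m$ and the corresponding batch dimension.

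## 1 Introduction

Ensemble methods often combine base predictors of very different kinds. When the base set is a union of families $\mathcal H_1,\dots,\mathcal H_p$, the difficulty of learning an ensemble should depend on the weight $\alpha_k$ that it places on each family. Cortes, Mohri and Syed [7] made this precise in the batch setting, and Mohri and Yang [15] in the online setting. The margin bound of [15, Theorem 2] charges an ensemble the $\boldsymbol\alpha$-average of the sequential Rademacher complexities of the families. One strategy achieves it for all $\boldsymbol\alpha$, with an additional regret of only $\widetilde O(\sqrt{T\log p}/\gamma)$ over $T$ rounds.

The $\boldsymbol\alpha$-average can be very pessimistic. Let $\mathcal H_1=\{\pm h\}$ for a single classifier $h$, with weight $1/2$. Let the other families share the remaining weight equally, and let them consist of all $[-1,1]$-valued functions supported on disjoint infinite regions. The average complexity is at least $1/2$, so the bound is vacuous. Yet, at any margin above $1/(2p-2)$, these ensembles can be learned with one mistake.

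This paper addresses the following question: can one algorithm do as well, for every $\boldsymbol\alpha$, as the best algorithm designed for that $\boldsymbol\alpha$? This would be the strongest possible form of the guarantee of [15]. As is usual with margin bounds, we allow a constant loss in scale: the target has margin $\gamma$, and the benchmark $m$ is the optimal mistake bound for known weights at margin $\gamma/C$.

In Section 3, we show that the answer is negative. Unknown weights can force $e^{\Omega(m)}$ mistakes when $C<2$, and $\Omega(m^2)$ mistakes for every constant $C$. In Section 4, we prove that the quadratic bound is tight up to polylogarithmic factors for every $C>2$, for all bounded families closed under negation. In Section 5, we derive algorithms for separable and for arbitrary sequences, and we discuss related work.

## 2 Notation and preliminaries

At each round $t$, the learner receives $x_t\in\mathcal X$, predicts a label in $\{\pm1\}$, and observes $y_t\in\{\pm1\}$. The families $\mathcal H_k\subseteq[-1,1]^{\mathcal X}$ are non-empty and closed under negation. For $\boldsymbol\alpha\in\mathbb R_+^p$ and a subset $A$ of the simplex $\Delta_p$, define
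$$
\mathcal F_{\boldsymbol\alpha}=\Big\{\sum_{k=1}^p\alpha_kh_k:\ h_k\in\operatorname{conv}(\mathcal H_k)\Big\},\qquad \mathcal F_A=\bigcup_{\boldsymbol\alpha\in A}\mathcal F_{\boldsymbol\alpha}.
$$
The set $\mathcal F_{\boldsymbol\alpha}$ is convex, grows with $\boldsymbol\alpha$, and satisfies $\mathcal F_{\boldsymbol\alpha}+\mathcal F_{\boldsymbol\alpha'}=\mathcal F_{\boldsymbol\alpha+\boldsymbol\alpha'}$.

A sequence is *$\gamma$-separable* by a class $\mathcal F$ if some $f\in\mathcal F$ has $y_tf(x_t)\ge\gamma$ for all $t$. A tree of depth $n$ is a sequence of mappings $x_t\colon\{\pm1\}^{t-1}\to\mathcal X$, $t\in[1,n]$. It is *$\gamma$-shattered* if $(x_t(\boldsymbol\sigma),\sigma_t)_{t\le n}$ is $\gamma$-separable for every path $\boldsymbol\sigma$. We denote by $M_\gamma(\mathcal F)$ the largest depth of a $\gamma$-shattered tree.

Restricting to constant mappings $x_t$, that is to sets of points, gives $V_\gamma(\mathcal F)\le M_\gamma(\mathcal F)$. This is the $\gamma$-VC dimension, which governs the batch problem [2, 3, 8].

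We use three known facts. Logarithms and entropies are natural unless a base is shown.

**Fact 1 ([4, 3]).** The optimal mistake bound of a deterministic algorithm on $\gamma$-separable sequences is $M_\gamma(\mathcal F)$. A randomized algorithm makes at least $M_\gamma(\mathcal F)/2$ expected mistakes in the worst case.

**Fact 2 ([4]).** For any horizon $L$, there is a set of at most $(L+1)^{M_\gamma(\mathcal F)}$ experts, each predicting from $x_1,\dots,x_t$ alone, with the following property. For any labeled sequence and any $f\in\mathcal F$, some expert is correct at all rounds where $y_tf(x_t)\ge\gamma$.

Each expert simulates an optimal algorithm that updates only on mistakes, and guesses the rounds at which those mistakes occur.

**Fact 3 ([17]).** If $\mathcal G\subseteq[-1,1]^{\mathcal X}$ has at most $K$ restrictions to a set $Y$, then on any $Y$-valued tree of depth $n$, with uniform signs,
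$$
\mathbb E\sup_{g\in\operatorname{conv}(\mathcal G)}\sum_{t=1}^n\sigma_tg(x_t(\boldsymbol\sigma))\le\sqrt{2n\log K}.
$$
In particular, if $\operatorname{conv}(\mathcal G)$ $\theta$-shatters the tree, then $n\le2\theta^{-2}\log K$.

## 3 Lower bounds for structural online learning

By Fact 1, a learner who knows only that $\boldsymbol\alpha\in A$ faces the mistake bound $M_\gamma(\mathcal F_A)$. The following shows that this can be much larger than the bound for any single $\boldsymbol\alpha\in A$.

**Theorem 1.** *Fix $C\ge1$, on which the implied constants depend. In each of the following cases, there are $p$ finite families, closed under negation, and a set $A\subseteq\Delta_p$ with the stated properties.*

*(a) If $C<2$, then for any integer $D\ge2$, with $p=O(D^2)$ and $\gamma=2/(D+1)$,*
$$
\max_{\boldsymbol\alpha\in A}M_{\gamma/C}(\mathcal F_{\boldsymbol\alpha})=O(\log D),\qquad M_\gamma(\mathcal F_A)\ge D.
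$$

*(b) For any integers $m\ge d\ge1$, with $p=O(md^2)$ and $\gamma=1/(d+2)$,*
$$
\max_{\boldsymbol\alpha\in A}M_{\gamma/C}(\mathcal F_{\boldsymbol\alpha})=O(m),\qquad \max_{\boldsymbol\alpha\in A}V_{\gamma/C}(\mathcal F_{\boldsymbol\alpha})=O(d),\qquad M_\gamma(\mathcal F_A)\ge md.
$$

Taking $d=m$ in (b) gives the quadratic gap. The additive term of [15] corresponds to about $\gamma^{-2}\log p$ mistakes, and allowing it still leaves a polynomial gap: for $m=d^2$, the lower bound is $d^3$, while $m+\gamma^{-2}\log p=O(d^2\log 2d)$.

In both examples, one rich family reaches the required margin only with the help of small local families. The weights determine where that help is available.

*Proof.* Both parts use one construction, with parameters $L,B\in\mathbb N$, $\lambda\in\{1,2\}$ and $\theta\in(0,1]$. Let $D=LB$, let $\mathcal X$ be the set of sign strings of length less than $D$, and call the strings of length $D$ *leaves*.

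For a leaf $w$, let $h_w(x)=w_{|x|+1}$ if $x$ is a prefix of $w$, and $h_w(x)=0$ otherwise. The rich family $\mathcal H_0$ is $\{\pm h_w\}_w$ in part (a) and $\{\pm\max(h_w,0)\}_w$ in part (b). The restriction of $h_w$ to a set $Y$ is determined by the longest prefix of $w$ in $Y$, if any, and the sign that follows it. Thus $\mathcal H_0$ has at most $4|Y|+1$ restrictions to $Y$.

For each string $u$ of length $iL$, $0\le i<B$, let the *cell* $\mathcal X_u$ consist of $u$ and its extensions of length less than $(i+1)L$. The cells partition $\mathcal X$. Let $q=\lceil4/\theta\rceil$ and $n=\lceil16D/\theta^2\rceil$. Choose mappings $\phi_1,\dots,\phi_n\colon\mathcal X\to[1,q]$ such that any two distinct strings collide under at most $\theta n/2$ of them. Random mappings have this property with positive probability: by Hoeffding's inequality, each of the fewer than $4^D$ pairs fails with probability at most $e^{-2D}$. The local families are
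$$
\mathcal H_{i,r,z}=\{0\}\cup\{\pm1_{\mathcal X_u}:\ |u|=iL,\ \phi_r(u)=z\},
$$
so that $p=1+Bnq=O(BD)$.

For a leaf $w$, let $u_i$ be its prefix of length $iL$. The vector $\boldsymbol\alpha^w$ gives weight $\lambda/(B+\lambda)$ to $\mathcal H_0$ and weight $1/(n(B+\lambda))$ to each family $\mathcal H_{i,r,\phi_r(u_i)}$. Let $A=\{\boldsymbol\alpha^w\}_w$.

Fix $w$. Call the $B$ cells $\mathcal X_{u_i}$ *near* and the other cells *far*. Every element of $(B+\lambda)\mathcal F_{\boldsymbol\alpha^w}$ has the form
$$
f=\lambda g+b,\qquad g\in\operatorname{conv}(\mathcal H_0),
$$
where $b$ is constant on each cell, $|b|\le1$ on near cells, and $|b|\le\theta/2$ on far cells. Conversely, $b$ can take any values in $[-1,1]$ on the near cells. We work with these rescaled functions.

*Part (a).* Take $L=1$, $B=D$, $\lambda=1$ and $\theta=2/C-1$. On the prefixes of $w$, the choice $g=b=h_w$ has margin $2$. Hence $\mathcal F_A$ $\gamma$-shatters the tree $x_t(\boldsymbol\sigma)=(\sigma_1,\dots,\sigma_{t-1})$ of depth $D$.

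After rescaling, margin $\gamma/C$ means $yf(x)\ge1+\theta$. This is impossible at far points. At the $D$ near points it implies $yg(x)\ge\theta$. Fact 3 therefore gives $M_{\gamma/C}(\mathcal F_{\boldsymbol\alpha^w})\le2\theta^{-2}\log(4D+1)$.

*Part (b).* Take $L=m$, $B=d$, $\lambda=2$ and $\theta=1/C$. On the prefixes of $w$, the choice $g=\max(h_w,0)$, $b=-1$ has margin $1$. Hence $M_\gamma(\mathcal F_A)\ge md$. After rescaling, margin $\gamma/C$ means $yf(x)\ge\theta$. Both dimensions are subadditive over partitions of $\mathcal X$, so we treat near and far points separately.

Suppose that a tree of depth $s$, with values in a set $Y$ of near points, is $\theta$-shattered. Apply Fact 3 to $g$, and the Cauchy–Schwarz inequality to the sums of signs in the $d$ near cells:
$$
\theta s\le2\sqrt{2s\log(4|Y|+1)}+\sqrt{ds}.
$$
Since $|Y|\le d2^m$, this gives $s=O(m)$. For a shattered set we have $|Y|=s$, and it gives $s=O(d)$.

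At far points, $yf(x)\ge\theta$ implies $yg(x)\ge\theta/4$. By Fact 3, a shattered set of far points has size $O(1)$. It remains to give an online algorithm for far points.

Write $x^+$ for $x$ followed by $+1$. There is a signed measure $\nu$ on the leaves, with $\|\nu\|_1\le1$, such that $g(x)$ is the measure of the set of leaves extending $x^+$. The algorithm sorts the strings $x_t^+$ into groups. A new string joins a group whose longest string is comparable to it in the prefix order, and it opens a new group if there is none.

Each group remains a chain, and the longest strings of different groups remain incomparable. Each of these strings has $|\nu|$-mass at least $\theta/4$ below it, so there are at most $4/\theta$ groups. Within a group, $g(x)$ is a convex combination of the functions $\pm1_{\{|x^+|\le j\}}$, $j\in[0,D]$. By Facts 1 and 3, a separate algorithm for each group makes at most $32\theta^{-2}\log(2D+1)$ mistakes. The total is $O(\log 2D)=O(m)$, which completes the proof. □

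## 4 Theoretical guarantees for unknown mixture weights

We now show that Theorem 1(b) describes the worst case as soon as $C>2$.

**Theorem 2.** *Let $\mathcal H_1,\dots,\mathcal H_p\subseteq[-1,1]^{\mathcal X}$ be closed under negation. Let $\gamma,\epsilon\in(0,1]$, $\beta=\gamma/(2+\epsilon)$ and $m\ge d\ge1$. If $M_\beta(\mathcal F_{\boldsymbol\alpha})\le m$ and $V_\beta(\mathcal F_{\boldsymbol\alpha})\le d$ for all $\boldsymbol\alpha\in A\subseteq\Delta_p$, then*
$$
M_\gamma(\mathcal F_A)\le md\,\Big(\frac1\epsilon\log\frac{4pm}{\beta}\Big)^{O(1)},
$$
*where the exponent is a universal constant.*

The bound does not depend on the size of $A$, and no individual family needs to be learnable. Theorem 1(a) shows that the constant $2$ cannot be lowered. Closure under negation cannot simply be dropped: if every family is a singleton, then so is every $\mathcal F_{\boldsymbol\alpha}$, while $\mathcal F_{\Delta_p}$ is the convex hull of $p$ arbitrary functions.

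The proof replaces each target by a random ensemble that uses only about $d$ families, at a cost of about $\beta$ in margin. The weights of this ensemble have entropy about $d$. A tree much deeper than $md$ must then contain a block of many more than $m$ rounds that reveals almost nothing about them. On that block, the weights chosen for one path also serve an independent path, which contradicts the bound $m$.

In this section, $\eta=\epsilon/20$, and $u\lesssim v$ means $u\le(\epsilon^{-1}\log(4pT/\beta))^{O(1)}v$. For a positive vector $w$, let $\|g\|_{1/w}^2=\sum_kg_k^2/w_k$.

### 4.1 Sparse approximation of an ensemble

The first lemma is a finite, quantitative relative of the splitting of bounded sequences in $L_1$ that goes back to Kadec and Pełczyński [12].

**Lemma 1.** *Let $a_1,\dots,a_T\in\mathbb R^p$ satisfy $\|a_t\|_1\le1$. Assume that the class $\mathcal Z=\{t\mapsto\langle a_t,z\rangle: z\in[-1,1]^p\}$ satisfies $V_\beta(\mathcal Z)\le d$. Then there are a subspace $E\subseteq\mathbb R^p$ and a positive vector $w$, with $\dim E+\|w\|_1\lesssim d$, such that for every $t$,*
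$$
a_t=e_t+g_t+s_t,\qquad e_t\in E,\quad\|g_t\|_{1/w}\le\beta,\quad\|s_t\|_1\le(1+4\eta)\beta.
$$

*Proof.* **Packing.** Call $P\subseteq\mathcal Z$ *separated* if any two of its elements differ by at least $2(1+\eta)\beta$ at some $t$. We bound $|P|$ by the argument of [1].

A *test* is a pair $(t,\theta)$ with $\theta\in\eta\beta\mathbb Z\cap[-1,1]$. There are $Q\le3T/(\eta\beta)$ tests. A function lies above a test if its value at $t$ is at least $\theta+\beta$, and below it if that value is at most $\theta-\beta$. Any two elements of $P$ lie on opposite sides of some test.

We claim that if $|P|\ge(3Q)^i$, then $P$ shatters at least $2^i$ sets of tests. For $i=0$, it shatters the empty set. For $i\ge1$, form at least $|P|/3$ disjoint pairs. Some test splits at least $(3Q)^{i-1}$ of them, which gives two subsets on its opposite sides. By induction, each subset shatters at least $2^{i-1}$ sets, none containing this test. A set shattered by both subsets is still shattered by $P$ after the test is added. This proves the claim.

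Since $\mathcal Z$ is convex and symmetric, we can take half the difference of two functions that realize opposite patterns. A shattered set of tests therefore yields a $\beta$-shattered set of points of the same size. Hence $2^i\le(Q+1)^d$, and there is an integer $N\lesssim d$ such that every separated set has fewer than $2^{N-1}$ elements.

**Splitting.** Let $R=\lceil(2+\log_2p)/\eta\rceil$ and $\delta=\eta^2/(2NR)$, and fix a positive probability vector $q$. We grow a binary tree with nodes $(z,E')$, starting from $(0,\{0\})$. At a node of depth less than $N$, we look for $t$ and $\xi$ such that
$$
\xi\perp E',\qquad z\pm\xi\in[-1,1]^p,\qquad\sum_kq_k\xi_k^2\le\delta,\qquad\langle a_t,\xi\rangle\ge(1+\eta)\beta.\tag{1}
$$
If they exist, the children are $(z\pm\xi,\,E'+\mathbb Ra_t)$. Otherwise the node is a leaf.

Later moves are orthogonal to $a_t$, so the leaves give a separated subset of $\mathcal Z$. A uniformly random path therefore reaches depth $N$ with probability less than $1/2$. Along this path $z$ is a martingale, so its final value satisfies $\mathbb E\sum_kq_kz_k^2\le\delta N$. By Markov's inequality, some leaf $(z,E')$ of depth less than $N$ has $\sum_kq_kz_k^2\le2\delta N$.

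At this leaf, let $G=\{k:|z_k|\le\eta\}$. The complement of $G$ has $q$-mass at most $1/R$. Since (1) has no solution, $\langle a_t,\xi\rangle\le(1+\eta)\beta$ on the intersection of three subsets of $\mathbb R^G$: the vectors orthogonal to $E'$, the ellipsoid in (1), and the cube $[-(1-\eta),1-\eta]^G$. Each has $0$ in its relative interior. The support function of the intersection is therefore the infimal convolution of their support functions, and the infimum is attained [18, Corollary 16.4.1]. This gives, for every $t$,
$$
a_t1_G=e+g+s,\qquad e\in E'1_G,\qquad\sqrt\delta\,\|g\|_{1/q}+(1-\eta)\|s\|_1\le(1+\eta)\beta,\tag{2}
$$
where multiplication by $1_G$ is coordinatewise.

**Covering.** Repeat the splitting step $R$ times to obtain $G_1,\dots,G_R$. In repetition $i$, use the vector $q^i$ with $q^i_k\propto2^{|\{j<i:\,k\notin G_j\}|}$. The unnormalized weights end with total at most $p(1+1/R)^R\le4p$. Thus each $k$ is missed at most $2+\log_2p\le\eta R$ times, and belongs to $n_k\ge(1-\eta)R$ of the sets.

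Add the $R$ decompositions (2) and divide coordinate $k$ by $n_k$. The resulting vectors $e_t$ lie in a common subspace of dimension at most $RN$. With $w=(2/\delta)\sum_iq^i$, the triangle inequality gives
$$
\|g_t\|_{1/w}\le\frac{(1+\eta)\beta}{\sqrt2(1-\eta)}\le\beta,\qquad\|s_t\|_1\le\frac{(1+\eta)\beta}{(1-\eta)^2}\le(1+4\eta)\beta.
$$
Finally, $\|w\|_1=2R/\delta\lesssim d$. □

The second lemma samples the coordinates. It combines a change of density due to Lewis [13] with sampling, as in the approximation of zonoids [5].

**Lemma 2.** *In the setting of Lemma 1, there is a finitely supported random vector $c=c^0+c'\in\mathbb R^p$, always having $\lesssim d$ nonzero coordinates, such that for all $k$ and $t$,*
$$
c^0_k\ge0,\qquad\mathbb E\,c^0_k=1,\qquad\mathbb E|c'_k|\le\eta,\qquad\mathbb E\,|\langle e_t+g_t,c-\mathbf1\rangle|\le\eta\beta.
$$

*Proof.* We first increase $w$ so that
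$$
|e_k|\le w_k\|e\|_{1/w}\qquad\text{for all }e\in E\text{ and all }k.\tag{3}
$$
Nothing is needed if $E=\{0\}$. Otherwise, let $u_k$ be the rows of a matrix whose columns form a basis of $E$, and let $\Sigma(v)=\sum_ku_ku_k^\top/v_k$. The function $\log\det\Sigma(v)+\sum_kv_k$ is coercive on $\{v\ge w\}$, so it has a minimizer $v$ there.

Its partial derivatives are $1-\ell_k/v_k$, where $\ell_k=u_k^\top\Sigma(v)^{-1}u_k/v_k$ and $\sum_k\ell_k=\dim E$. Hence $\ell_k\le v_k$, with equality whenever $v_k>w_k$. It follows that $\dim E\le\|v\|_1\le\|w\|_1+\dim E$. We replace $w$ by $v$. Then (3) follows from the Cauchy–Schwarz inequality, and $\|g_t\|_{1/w}\le\beta$ still holds.

Equip $\mathbb R^p$ with the inner product $(y,y')_w=\sum_kw_ky_ky'_k$, and let $\Pi$ be the orthogonal projection onto $\{e/w:e\in E\}$. By (3), each functional $y\mapsto(\Pi y)_k$ has norm at most one. Let $\rho=\eta/4$ and $n=\lceil\|w\|_1/\rho^2\rceil$.

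For $y\ne0$, draw $n$ independent indices with probabilities $\pi_k=w_ky_k^2/\|y\|_w^2$. Let $\widehat y_k$ be $y_k/(n\pi_k)$ times the number of draws of $k$, with $\widehat y_k=0$ if $y_k=0$. Then $\mathbb E\,\widehat y=y$ and $\mathbb E|\widehat y_k|=|y_k|$. Moreover, for any $\varphi$,
$$
\mathbb E\,(\varphi,y-\widehat y)_w^2\le\|\varphi\|_w^2\|y\|_w^2/n.\tag{4}
$$

Define $y^0=\mathbf1$ and $y^{i+1}=\Pi(y^i-\widehat{y^i})$, with fresh draws at each step. Summing (4) over an orthonormal basis of the range of $\Pi$ gives $\mathbb E\|y^i\|_w^2\le\rho^{2i}\|w\|_1$ by induction. Applying (4) again,
$$
\mathbb E\,|(\varphi,y^i-\widehat{y^i})_w|\le\rho^{i+1}\|\varphi\|_w,\qquad\text{and in particular}\qquad\mathbb E|y^{i+1}_k|\le\rho^{i+1}.
$$

Let $J$ be the least integer with $3\rho^J\le\eta\beta/2$. Set $c^0=\widehat{y^0}$ and $c'=\sum_{1\le i<J}\widehat{y^i}$. Then $c$ has at most $nJ\lesssim d$ nonzero coordinates, and the first three properties hold. For the last one, write
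$$
\mathbf1-c=y^J+\sum_{i<J}(I-\Pi)(y^i-\widehat{y^i}).
$$
The operator $I-\Pi$ annihilates $e_t/w$. Also $\|g_t/w\|_w\le\beta$ and $\|e_t+g_t\|_1\le\|a_t\|_1+\|s_t\|_1\le3$. Therefore $\mathbb E|\langle e_t+g_t,\mathbf1-c\rangle|\le3\rho^J+2\rho\beta\le\eta\beta$. □

### 4.2 Proof of Theorem 2

Fix a tree of depth $T$ that is $\gamma$-shattered by $\mathcal F_A$. We show that $T\lesssim md$. Solving this inequality for $T$ gives the theorem.

**Random sparse targets.** For each path $\boldsymbol\sigma$, choose $\boldsymbol\alpha=\boldsymbol\alpha(\boldsymbol\sigma)\in A$ and an ensemble $\sum_k\alpha_kh_k$ with margin $\gamma$ along the path. Let $\boldsymbol\alpha'$ be obtained by setting to zero the weights below $\eta\beta/p$, and let
$$
a_t=\big(\sigma_t\alpha'_kh_k(x_t(\boldsymbol\sigma))\big)_{k\le p}.
$$
Then $\langle a_t,\mathbf1\rangle\ge(2+19\eta)\beta$. Since the families are closed under negation, $\sum_kz_k\alpha'_kh_k\in\mathcal F_{\boldsymbol\alpha}$ for all $z\in[-1,1]^p$. Thus Lemmas 1 and 2 apply.

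Draw $\boldsymbol\sigma$ uniformly, then draw $c$ as in Lemma 2, and set $f=\sum_kc_k\alpha'_kh_k$. Let $\omega_k$ be $\alpha'_k|c_k|$ rounded up to a multiple of $\eta^2\beta/p$. Then
$$
f\in\mathcal F_\omega,\qquad\mathbb E[\omega\mid\boldsymbol\sigma]\le(1+2\eta)\boldsymbol\alpha(\boldsymbol\sigma).\tag{5}
$$
The vector $\omega$ is described by $\lesssim d$ pairs, each consisting of an index and a non-negative integer of mean at most $2p/(\eta^2\beta)$. A non-negative integer of mean $\mu$ has entropy at most $1+\log(1+\mu)$. Hence $H(\omega)\le\Lambda$ for some $1\le\Lambda\lesssim d$.

Let $s_t^-\ge0$ be the negative part of $s_t$, and define
$$
X_t=|\langle e_t+g_t,c-\mathbf1\rangle|+\langle s_t^-,c^0\rangle+|\langle s_t,c'\rangle|.
$$
Let $S_t$ be $\|s_t^-\|_1+3\eta\beta$ rounded up to a multiple of $\eta\beta$. It is a function of $\boldsymbol\sigma$, lies in $[0,2\beta]$, and takes at most $3/\eta$ values. We have
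$$
\langle a_t,c\rangle\ge\langle e_t+g_t,\mathbf1\rangle-X_t=\langle a_t,\mathbf1\rangle-\|s_t\|_1+2\|s_t^-\|_1-X_t.
$$
The two lemmas therefore give
$$
\sigma_tf(x_t)\ge(1+4\eta)\beta+2S_t-X_t,\qquad X_t\ge0,\qquad\mathbb E[X_t\mid\boldsymbol\sigma]\le S_t.\tag{6}
$$
The coefficient $2$ of $S_t$ is what will bring the failure probability below $1/2$.

**An uninformative block.** Let $n=\lceil60000\Lambda/\eta^4\rceil\lesssim d$ and $L=\lfloor T/n\rfloor$. It suffices to show $L\lesssim m$, so assume $L\ge1$. Divide the first $nL$ rounds into $n$ blocks of length $L$.

Let $Y^i$ be the signs in block $i$, let $\tau_i$ be an independent uniform round of that block, and let $O_i=(Y^i,\tau_i,S_{\tau_i})$. By the chain rule,
$$
\sum_{i=1}^nI(\omega;O_i\mid O_{<i})\le\Lambda,\qquad\sum_{i=1}^n\big(L\log2-H(Y^i\mid O_{<i})\big)\le n\log\frac3\eta.
$$
The second inequality compares $H(O_1,\dots,O_n)\ge nL\log2+n\log L$ with the bounds $H(O_i\mid O_{<i})\le H(Y^i\mid O_{<i})+\log L+\log(3/\eta)$.

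By Markov's inequality, there are a block $i$ and a value of $O_{<i}$ conditionally on which
$$
I(\omega;O_i)\le\frac{3\Lambda}n,\qquad L\log2-H(Y^i)\le3\log\frac3\eta.\tag{7}
$$
We condition on this value from now on, and write $Y=Y^i$ and $\tau=\tau_i$. The law of $c$ given $\boldsymbol\sigma$ is unchanged, so (5) and (6) remain valid. The round $\tau$ is still uniform and independent of $(\boldsymbol\sigma,c)$. The instances of the block form a fixed tree of depth $L$, with path $Y$.

Let $f_{y,v}$, $S_t(y,v)$ and $X_t(y,v)$ be the expectations of $f$, $S_t$ and $X_t$ given $Y=y$ and $\omega=v$. By convexity, $f_{y,v}\in\mathcal F_v$. Let $S_t(y)=\mathbb E[S_t\mid Y=y]$, and write $P(v)$ and $P(v\mid y)$ for the law of $\omega$ and its law given $Y=y$. Put $\zeta=\eta^2/200$. By (7), both $I(\omega;Y)$ and $I(\omega;S_\tau\mid Y,\tau)$ are at most $2\zeta^2$. Pinsker's inequality then gives
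$$
\mathbb E\sum_v\big(P(v)-P(v\mid Y)\big)_+\le\zeta,\qquad\mathbb E\,|S_\tau(Y,\omega)-S_\tau(Y)|\le2\beta\zeta.\tag{8}
$$

**Borrowing the weights of an independent path.** Let $\widetilde{\boldsymbol\sigma}$ be an independent copy of $\boldsymbol\sigma$ under the conditioning. Let $\mu$ be the law of $\omega$ given that the path is $\widetilde{\boldsymbol\sigma}$, so that $\mathbb E\,\mu(v)=P(v)$. Define
$$
\kappa_v=\min\Big\{1,\frac{P(v\mid Y)}{P(v)}\Big\},\qquad\widetilde f=\sum_v\mu(v)\,\kappa_v\,f_{Y,v},
$$
omitting terms with $\kappa_v=0$. By (5), $\widetilde f\in(1+2\eta)\mathcal F_{\boldsymbol\alpha(\widetilde{\boldsymbol\sigma})}$. By (6), at each round $t$ of the block,
$$
Y_t\widetilde f(x_t)\ge(1+4\eta)\beta+2S_t(Y)-U_t-W_t,
$$
where
$$
U_t=\sum_v\mu(v)\big[6\beta(1-\kappa_v)+2\kappa_v|S_t(Y,v)-S_t(Y)|\big],\qquad W_t=\sum_v\mu(v)\kappa_vX_t(Y,v).
$$

Since $P(v)\kappa_v=\min\{P(v),P(v\mid Y)\}$, inequality (8) gives $\mathbb E\,U_\tau\le10\beta\zeta$, and (6) gives $\mathbb E[W_t\mid Y]\le S_t(Y)$. The margin falls below $(1+2\eta)\beta$ only if $U_t>\eta\beta$ or $W_t>2S_t(Y)+\eta\beta$. By Markov's inequality and $S_t\le2\beta$,
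$$
\Pr\big[Y_\tau\widetilde f(x_\tau)<(1+2\eta)\beta\big]\le\frac{10\zeta}\eta+\frac2{4+\eta}\le\frac12-\frac\eta{20}.\tag{9}
$$

Fix a value of $\widetilde{\boldsymbol\sigma}$ for which (9) holds. This does not change the law of $(Y,\tau)$. Apply Fact 2 at margin $\beta$ to the single class $\mathcal F_{\boldsymbol\alpha(\widetilde{\boldsymbol\sigma})}$. It gives at most $(L+1)^m$ experts $\psi$, and by (9), the variable $Z=\max_\psi\sum_tY_t\psi_t$ satisfies $\mathbb E\,Z\ge\eta L/10$.

Each $\psi_t$ depends only on the signs before round $t$. If $Y$ were uniform, we would thus have $\mathbb E\,e^{sZ}\le(L+1)^me^{s^2L/2}$ for all $s>0$. By (7), the relative entropy of $Y$ from the uniform law is at most $3\log(3/\eta)$. The variational inequality for relative entropy, optimized over $s$, gives
$$
\frac{\eta L}{10}\le\mathbb E\,Z\le\sqrt{2L\Big(m\log(L+1)+3\log\frac3\eta\Big)}.
$$
Hence $L\lesssim m$ and $T<n(L+1)\lesssim md$, which completes the proof. □

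## 5 Algorithms for structural online learning

Theorem 2 concerns a fixed set of weights. We now remove the need to know this set. Fix $\gamma,\epsilon\in(0,1]$, let $\beta=\gamma/(2+\epsilon)$, and define
$$
m(\boldsymbol\alpha)=\max\{1,M_\beta(\mathcal F_{\boldsymbol\alpha})\},\qquad d(\boldsymbol\alpha)=\max\{1,V_\beta(\mathcal F_{\boldsymbol\alpha})\}.
$$

**Theorem 3.** *Let $\mathcal H_1,\dots,\mathcal H_p\subseteq[-1,1]^{\mathcal X}$ be closed under negation. The following algorithms exist, and depend on the families, $\gamma$ and $\epsilon$, but not on $\boldsymbol\alpha$.*

*(a) A deterministic algorithm that, for every $\boldsymbol\alpha\in\Delta_p$ and every sequence $\gamma$-separable by $\mathcal F_{\boldsymbol\alpha}$, makes at most $m(\boldsymbol\alpha)d(\boldsymbol\alpha)\big(\epsilon^{-1}\log(4p\,m(\boldsymbol\alpha)/\beta)\big)^{O(1)}$ mistakes.*

*(b) For each horizon $T$, a randomized algorithm such that, for every sequence, every $\boldsymbol\alpha\in\Delta_p$ and every $f\in\mathcal F_{\boldsymbol\alpha}$,*
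$$
\mathbb E\sum_{t=1}^T1_{\{\widehat y_t\ne y_t\}}\le\sum_{t=1}^T1_{\{y_tf(x_t)<\gamma\}}+\sqrt{T\,m(\boldsymbol\alpha)\,d(\boldsymbol\alpha)}\,\Big(\frac1\epsilon\log\frac{4pT}\beta\Big)^{O(1)}.
$$

*Conversely, for the families of Theorem 1(b) and any $T\ge md$, every algorithm has, on some sequence, expected regret at least $\sqrt{mdT}/4$ against the $\gamma$-margin loss of some $f\in\mathcal F_A$.*

For those same families, a learner who is told $\boldsymbol\alpha\in A$ has regret $O(\sqrt{mT\log(T+1)})$, by Fact 2. The factor $\sqrt d$ is thus due entirely to not knowing the weights.

*Proof.* For integers $i\ge j\ge0$, let $A_{i,j}=\{\boldsymbol\alpha:m(\boldsymbol\alpha)\le2^i,\ d(\boldsymbol\alpha)\le2^j\}$ and $K_{i,j}=M_\gamma(\mathcal F_{A_{i,j}})$, ignoring empty sets. Theorem 2 bounds each $K_{i,j}$. Given $\boldsymbol\alpha$ with $m(\boldsymbol\alpha)$ finite, let $i^*=\lceil\log_2m(\boldsymbol\alpha)\rceil$ and $j^*=\lceil\log_2d(\boldsymbol\alpha)\rceil$.

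For (a), go through the pairs in order of increasing $i+j$. For each pair, start the algorithm of Fact 1 for $\mathcal F_{A_{i,j}}$, and abandon it after $K_{i,j}+1$ mistakes. The pair $(i^*,j^*)$ is never abandoned. At most $(2i^*+1)^2$ pairs are used, each with $2^{i+j}\le4m(\boldsymbol\alpha)d(\boldsymbol\alpha)$. Summing their bounds gives the claim.

For (b), recall that randomized weighted majority over $K$ experts has regret at most $\sqrt{(T/2)\log K}$ [14, 6]. For each pair with $i\le\lceil\log_2T\rceil$, run it on the experts that Fact 2 provides for $\mathcal F_{A_{i,j}}$. Combine these $O(\log^2 2T)$ algorithms by one more copy. If $m(\boldsymbol\alpha)\le T$, the pair $(i^*,j^*)$ gives the claim. Otherwise the claim is trivial.

For the converse, take the shattered tree of depth $md$. Present each node $r=\lfloor T/(md)\rfloor$ times with independent uniform labels, then follow the majority label. Give any leftover rounds to the last node. The learner errs in half of the rounds in expectation. Some $f\in\mathcal F_A$ has margin $\gamma$ on all the majority labels. By Khintchine's inequality, the expected regret is at least $md\sqrt{r/8}\ge\sqrt{mdT}/4$. □

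It is natural to compare Theorem 3 with online model selection. The methods of [14, 10, 9] compete with a list of classes, at a cost that grows with the logarithm of the position in the list. Applying weighted majority to a net of $A$ gives $O(m+p\log(2/\gamma))$ mistakes, which is linear in $p$. The proof in [15] avoids this dependence by sampling the families and paying for the complexity of the sampled ones. That step produces the $\boldsymbol\alpha$-average, and it is what fails in the example of Section 1. Our proof also samples, but it averages the samples back into one class $\mathcal F_{\boldsymbol\alpha}$ before using any mistake bound.

Two further ideas in Section 4.2 have precedents. Conditioning on a few observations to remove correlations is a standard use of the chain rule, as in [16]. Fixing a non-adaptive choice from an independent random path of a tree is used in the study of stochastic probing [11].

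## 6 Conclusion

We determined how closely a structural margin guarantee can follow the optimal mistake bound for each mixture, for bounded families closed under negation. If the margin may be reduced by a factor below two, the worst-case loss is at least exponential. For any constant factor above two, it is quadratic up to polylogarithmic factors, and the overhead is the batch dimension of the mixture. Our upper bound does not cover a factor of exactly two. We have not optimized the logarithmic terms, and we do not know when the guarantee can be attained efficiently.
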